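# The Number of Programs Needed to Remove Vacillation in the Presence of Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Case, Jain and Sharma showed that vacillation can be removed from error-free function identification without increasing the number of distinct programs output. We show that this fails as soon as one anomaly is allowed, and we determine the exact cost. Suppose a vacillating learner that outputs at most $k$ distinct programs is to be replaced by a convergent learner with the same anomaly bound. If that bound is a positive integer $a$, then $(a+2)(k-1)+1$ programs are sufficient and, in the worst case, necessary. If any finite number of anomalies is allowed, the exact number is $2k-1$. In the latter case the worst-case cost remains $(2-o(1))k$ even if the new learner may vacillate among $o(\log k)$ final programs. For positive integer anomaly bounds we also obtain the exact number of ordinary mind changes needed to simulate a given number of set or queue mind changes.

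CR Classification Number: I.2.6 (Learning – Induction).

## 1 Introduction

Write $N$ for the set of natural numbers and $f[x]$ for the sequence $(f(0),\ldots,f(x-1))$. A *learning machine* $\mathbf M$ computably answers each finite sequence with a program or, before its first program, with the symbol ?. The programs that $\mathbf M$ outputs infinitely often on $f$ are its *final* programs. An *anomaly* of a program is an argument at which it diverges or differs from $f$.

In $\mathbf{Ex}^a$-identification the machine must converge to one program with at most $a$ anomalies, where $a=*$ means finitely many. In $\mathbf{Fex}^a_b$-identification it may vacillate among at most $b$ such programs. The two criteria have the same learning power (Barzdin and Podnieks (1973) for $a=0$; Case and Smith (1983) in general).

Case, Jain and Sharma (1995) studied the price of this equivalence. For $a=0$ they showed that $c$ *set mind changes* can be simulated by $2c-1$ ordinary mind changes, and that this is optimal. They also observed that their simulation outputs no more distinct programs than the machine it simulates. It achieves this by reusing abandoned conjectures. They left the effect of anomalies on their tradeoffs as an open problem.

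We determine what becomes of both guarantees when anomalies are allowed. Let $\mathrm{cost}^a_b(k)$ be the least $n$ such that every $\mathbf{Fex}^a_*$-learner using at most $k$ distinct programs per function can be replaced by a $\mathbf{Fex}^a_b$-learner using at most $n$. The observation above says that $\mathrm{cost}^0_1(k)\le k$. By Corollary 13 below, for all $k\ge1$,

$$\mathrm{cost}^a_1(k)=\begin{cases}(a+2)(k-1)+1&\text{if $a$ is a positive integer};\\ 2k-1&\text{if }a=*.\end{cases}\tag{A}$$

Thus one anomaly asymptotically triples the number of programs. The factor grows without bound with $a$, and then falls to 2 at $a=*$. Both lower bounds hold even when the simulated learner has at most two final programs.

For positive integers $a,c$ and for $b\ge2$, Corollary 15 gives the exact mind change tradeoff, with notation as in Section 2:

$$\mathbf{Sfex}^a_{b,c}\subseteq\mathbf{Ex}^a_{c'}\iff c'\ge(a+2)(c-1)+1.\tag{B}$$

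There is no such tradeoff for $a=*$. For example, the functions that are almost everywhere 0 or almost everywhere 1 can be learned with two programs, but with no constant bound on ordinary mind changes. The number of programs is therefore the more informative measure in this case.

One might hope to avoid the doubling in (A) by keeping a little vacillation. By Corollary 14,

$$\mathrm{cost}^*_2(k)=2k-2\ \ (k\ge2),\qquad \mathrm{cost}^*_3(k)=2k-4\ \ (k\ge5),\tag{C}$$

and, as $k\to\infty$,

$$\mathrm{cost}^*_b(k)=\begin{cases}(2-o(1))k&\text{if }b=o(\log k);\\ (1+o(1))k&\text{if }b/\log^2k\to\infty.\end{cases}\tag{D}$$

The closest earlier results are those of Case, Jain and Sharma (1995). A learner with $k$ conjectures resembles a team of $k$ learners, and mind change tradeoffs for teams were studied by Smith (1982) and by Kalyanasundaram and Velauthapillai (1995). Later work on anomalous vacillation includes Beros (2013) and Aschenbach, Kötzing and Seidel (2018), who compare the power of language learning criteria. A lower bound on mind changes does not give a lower bound on distinct programs, since conjectures may be reused.

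We use amalgamation, patching and anomaly markers from Case and Smith (1983), and locking sequences from Blum and Blum (1975). The main new ingredients are a priority argument that organizes almost compatible programs into nested clusters (Lemma 7), a diagonalization that defeats the reuse of conjectures (Theorem 9), and a reduction to a finite game (Claim 10).

## 2 Preliminaries

Unexplained notions are as in Rogers (1967). We fix an acceptable programming system $\varphi$ with step-counting measure $\Phi$. $K$ is the halting problem, $D_x$ is the finite set with canonical index $x$, and $\langle\cdot,\cdot\rangle$ is a pairing function. $N^+$ is the set of positive integers. We write $\eta=^af$ if $\eta$ has at most $a$ anomalies with respect to $f$. Finite sequences are called *segments*, and $\diamond$ is concatenation. All functions to be learned are recursive. Logarithms are to base 2.

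The operator recursion theorem (Case (1974)) provides an infinite recursive list of distinct programs whose behavior may be defined by an effective construction that refers to the list. We also use the limit lemma in this form: for each partial $K$-recursive $\psi$ there is a recursive $\widehat\psi$ with $\lim_t\widehat\psi(y,t)=\psi(y)$ whenever $\psi(y)$ is defined.

**Definition 1** $\mathbf M$ *$\mathbf{Fex}^a_b$-identifies* $f$ if it outputs finitely many distinct programs on $f$, has at least one and at most $b$ final programs, and each final program $p$ satisfies $\varphi_p=^af$. The case $b=1$ is *$\mathbf{Ex}^a$-identification*. $\mathbf{Ex}^a_c$-identification further requires at most $c$ changes from one program to another.

As usual, the name of a criterion also denotes the collection of classes that a single machine can identify under it.

**Definition 2** (Case, Jain and Sharma (1995)) $\mathbf M$ *$\mathbf{Sfex}^a_{b,c}$-identifies* $f$ if it $\mathbf{Fex}^a_b$-identifies $f$ and there are sets $S_0,S_1,\ldots$ of at most $b$ programs each such that:

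1. $S_0=\{\mathbf M(f[0])\}-\{?\}$ and $S_{x+1}\subseteq S_x\cup\{\mathbf M(f[x+1])\}$;
2. $\mathbf M(f[x])\in S_x\cup\{?\}$;
3. the sets converge to the set of final programs;
4. at most $c$ values of $x$ satisfy $\emptyset\ne S_x\ne S_{x+1}$.

$\mathbf{Qfex}^a_{b,c}$ is defined likewise with queues of length at most $b$. A queue is updated by optionally appending the current output and then deleting any number of entries from its front.

Clearly $\mathbf{Qfex}^a_{b,c}\subseteq\mathbf{Sfex}^a_{b,c}$. The following is the case $b=1$ of Theorem 18 of that paper, together with its footnote 4 and Corollary 44. We state it only for comparison.

**Theorem 3** (Case, Jain and Sharma (1995)) *For $c\in N^+$, $\mathbf{Sfex}^0_{*,c}\subseteq\mathbf{Ex}^0_{2c-1}$, by a simulation that does not increase the number of distinct programs. Moreover, $\mathbf{Qfex}^0_{2,c}\not\subseteq\mathbf{Ex}^0_{2c-2}$.*

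## 3 Distinct Programs for Vacillatory Identification with Anomalies

### 3.1 Definitions

**Definition 4** Let $a\in N\cup\{*\}$, $b\in N^+\cup\{*\}$ and $k\in N^+$.

(i) $\mathbf M$ *$\mathbf{Dfex}^a_{b,k}$-identifies* $f$ if it $\mathbf{Fex}^a_b$-identifies $f$ and outputs at most $k$ distinct programs on $f$.

(ii) $\mathrm{cost}^a_b(k)=\min\{n\mid\mathbf{Dfex}^a_{*,k}\subseteq\mathbf{Dfex}^a_{b,n}\}$.

A machine about to exceed its bound on programs can repeat its last conjecture instead. We therefore assume that such bounds hold on all inputs.

### 3.2 Simulation Results

**Theorem 5** *Let $a\in N$ and $k\in N^+$. Then $\mathbf{Dfex}^a_{*,k}\subseteq\mathbf{Ex}^a_{(a+2)(k-1)}$. In particular, $\mathrm{cost}^a_1(k)\le(a+2)(k-1)+1$.*

**Proof.** Suppose $\mathbf M$ $\mathbf{Dfex}^a_{*,k}$-identifies $f$, and let $p^*$ be a final program. The simulator keeps a counter $e_p$, initially 0, for each program $p$ that $\mathbf M$ has output. Call $p$ *live* if $e_p\le a$. Let $\mu$ be the least counter of a live program.

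A conjecture made on $f[t]$ copies $f$ below $t$. On any other argument it dovetails the programs that were live when it was made, and returns the first value found. The program giving that value is the *supplier* at that argument.

The simulator searches for convergent errors of its current conjecture, handling them one at a time. For each error it increments the supplier's counter. It makes a new conjecture when

1. $\mathbf M$ outputs a new program, or
2. the number of errors found in the current conjecture exceeds $\mu$.

New conjectures are patched, so no argument is charged twice. Thus $e_p$ never exceeds the number of convergent errors of $p$, and $p^*$ stays live.

Consider the numbers $a+1-e_p$ for live $p$, and let $\Lambda$ be their sum minus their maximum. If no program is live, put $\Lambda=0$; the simulator then waits for a new program. Initially $\Lambda=0$. Each program after the first raises $\Lambda$ by at most $a+1$, and no charge raises it.

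A charge to a live program lowers $\Lambda$ by one unless that program alone has the least counter. In the latter case the charge either raises $\mu$ by one, with all live programs remaining live, or leaves no program live. Hence a conjecture cannot be replaced for reason 2 unless $\Lambda$ has dropped since it was made. There are therefore at most $k+(a+1)(k-1)$ conjectures.

The last conjecture dovetails $p^*$, so it diverges only where $p^*$ does. It has at most $\mu\le e_{p^*}$ convergent errors. It therefore has at most $a$ anomalies. ∎

**Theorem 6** *Let $b,k,\theta\in N^+$.*

*(a) If $k\ge b$, then $\mathrm{cost}^*_b(k)\le2k-b$.*

*(b) If $k\ge5$, then $\mathrm{cost}^*_3(k)\le2k-4$.*

*(c) If $b\ge\theta(1+\lfloor\log k\rfloor)$, then $\mathrm{cost}^*_b(k)\le k+k\lfloor\log k\rfloor/\theta$.*

The difficulty is that an early conjecture must remain useful after the simulated machine produces further programs. We arrange this by grouping in advance the programs it could produce on all inputs.

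Fix $\mathbf M$ with at most $k$ programs on every input. A *vertex* is a segment $u$ such that $\mathbf M(u)$ is a program not output on any proper prefix of $u$. Under extension, the vertices form a recursive forest with at most $k$ levels. We identify vertices with their code numbers.

Write $u\sim_tv$ if there is no argument $x\ge t$ at which $\varphi_{\mathbf M(u)}$ and $\varphi_{\mathbf M(v)}$ converge to different values. These relations are reflexive, symmetric, increasing in $t$, and uniformly $K$-recursive. Let $\sim$ be their union. A *clique* is a set of pairwise $\sim$-related vertices. A vertex is *simplicial* if its $\sim$-neighbors form a clique. If $\varphi_{\mathbf M(u)}$ has cofinite domain, then $u$ is simplicial.

**Lemma 7** *There is a $K$-recursive process which starts from the partition of the vertices into singletons, merges at most one pair of blocks at each step, and has the following properties.*

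*(a) Every block is a clique.*

*(b) If $u$ and $v$ are comparable simplicial vertices and $u\sim v$, then they eventually lie in one block.*

**Proof.** A *request* is a pair $\rho=\{u,v\}$ of distinct comparable vertices. Requests are also identified with code numbers. Let $[u]_t$ be the block of $u$ at the start of step $t$, and put

$$W_t(\rho)=[u]_t\cup[v]_t\cup\{z\le\rho\mid z\sim_tu\text{ or }z\sim_tv\}.$$

These finite sets increase with $t$. Let $W(\rho)$ be their union.

The request $\rho$ is *met* once $[u]_t=[v]_t$. Requests may receive a permanent *license*. A licensed, unmet request $\rho$ *restrains* a vertex $w$ at step $t$ if $w\sim_tz$ for all $z\in W_t(\rho)$.

Each step considers one request, and each request is considered infinitely often. If step $t$ considers an unmet request $\rho=\{u,v\}$, it acts as follows.

- If $\rho$ is unlicensed, it is licensed unless some $\rho'<\rho$ restrains $u$ or $v$.
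- If $\rho$ is licensed and the members of $W_t(\rho)$ are pairwise $\sim_t$-related, then $[u]_t$ and $[v]_t$ are merged.

Part (a) is immediate. The requests that cause merges are the edges of a graph $G$ in which every block is connected.

The graph $G$ has no infinite simple path. Indeed, its edges join comparable vertices, so such a path would stay in one tree of the vertex forest. A tail of the path would avoid the root of that tree. Induction on the number of levels gives a contradiction.

We next show:

$$\text{if $\rho$ is licensed and $W(\rho)$ is a clique, then $\rho$ is eventually met.}\tag{E}$$

Suppose $\rho=\{u,v\}$ is a counterexample, and fix $z\in W(\rho)$. The set $X=\bigcup_t[u]_t$ is a disjoint union of finite *pieces*: $\{u\}$ and the blocks successively merged into the block of $u$. A piece $R$ enters at some step $t$ through a request $\rho'=\{w,r\}$ with $w\in[u]_t$ and $r\in R$. Its *parent* is the piece containing $w$. Call $R$ *late* if some member of $R$ is not $\sim_t$-related to $z$. Also call $\{u\}$ late.

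If $\rho'\ge z$ and $w\sim_tz$, then $z\in W_t(\rho')$, and so $R$ is not late. Thus, with finitely many exceptions, a late piece is attached to a vertex $w$ with $w\not\sim_tz$. Its parent is then late too. Since $w\sim z$, each $w$ receives only finitely many pieces in this way.

If there were infinitely many late pieces, König's lemma would give an infinite chain of pieces, each the parent of the next. This would yield an infinite simple path in $G$. So there are finitely many late pieces, and for all large $t$ every member of $[u]_t$ is $\sim_t$-related to $z$.

The same argument applies to $[v]_t$, and the rest of $W(\rho)$ is finite. Hence $\rho$ restrains $z$ at all sufficiently large steps. Only finitely many requests containing $z$ are then ever licensed, so $z$ has finite degree in $G$.

This holds for every $z\in W(\rho)$. By König's lemma again, $X$ and $\bigcup_t[v]_t$ are finite. So $W(\rho)$ is a finite clique, and $\rho$ is eventually met. This contradiction proves (E).

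Finally, let $\rho=\{u,v\}$ be as in (b). The vertices $u$ and $v$ have the same set $C$ of neighbors, and $C$ is a clique. If some $\rho'<\rho$ restrained $u$ or $v$ infinitely often, then $W(\rho')\subseteq C$. By (E), $\rho'$ would be met and would stop restraining. Thus $\rho$ is eventually met or licensed. By (a), $W(\rho)\subseteq C$, so (E) shows that it is met. ∎

A *cluster* is a block occurring at some step of this process. Any two clusters are nested or disjoint. A *name* is the code of a computation with oracle $K$ that either returns a cluster or diverges.

Let $\widehat\psi(y,t)$ be a recursive approximation, by finite sets of vertices, to the cluster named by $y$. Define a program $U(y)$ as follows. On input $x$, it searches for $t\ge x$ and $w\in\widehat\psi(y,t)$ with $\Phi_{\mathbf M(w)}(x)\le t$, and outputs $\varphi_{\mathbf M(w)}(x)$. Then

$$\text{if $y$ names a cluster containing $u$, and }\varphi_{\mathbf M(u)}=^*f,\text{ then }\varphi_{U(y)}=^*f.\tag{F}$$

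Indeed, $U(y)$ converges wherever $\mathbf M(u)$ does. On large arguments it uses only members of the cluster, each of which conflicts with $\mathbf M(u)$ finitely often.

A set of names *$b$-covers* a set $P$ of vertices if, for every cluster $C$, the set $P\cap C$ is covered by at most $b$ named clusters contained in $C$.

**Lemma 8** *Suppose we can compute from each vertex $v$ a set $Y(v)$ of at most $n$ names which $b$-covers the set of vertices that are prefixes of $v$. Suppose also that $Y(u)\subseteq Y(v)$ whenever $u$ is a prefix of $v$. Then some machine $\mathbf{Dfex}^*_{b,n}$-identifies every function that $\mathbf M$ $\mathbf{Fex}^*_*$-identifies.*

**Proof.** Let $C_0,C_1,\ldots$ be a $K$-recursive list of the clusters. Given $v$ and $j$, a search with oracle $K$ finds at most $b$ names in $Y(v)$ witnessing the covering condition for $C_j$. Let $A(v,j)$ be a table assigning to each prefix of $v$ in $C_j$ one of these names whose cluster contains it. Fix recursive approximations to the list and to $A$.

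On $f[x]$ the simulator outputs ? if $\mathbf M$ does. Otherwise let $v$ be the longest vertex that is a prefix of $f[x]$, and let $w_x$ be the vertex at which $\mathbf M(f[x])$ first appeared.

The simulator seeks the least $\langle j,x_0\rangle\le x$ with $x_0\le x$ such that all of $w_{x_0},\ldots,w_x$ are defined and lie in the $x$-th approximation to $C_j$. If the $x$-th approximation to $A(v,j)$ assigns to $w_x$ a name $y\in Y(v)$, it outputs $U(y)$. In every other case it outputs $U(\min Y(v))$. It thus outputs at most $n$ programs.

Suppose $\mathbf M$ identifies $f$. The vertices of its final programs are comparable, simplicial and pairwise related. By Lemma 7 they lie in one cluster. The selected pair therefore converges to a pair $\langle j,x_0\rangle$ with $w_x\in C_j$ for all $x\ge x_0$. Eventually the simulator uses only the at most $b$ names in one fixed table. For large $x$ the program $\mathbf M(w_x)$ is final, so the simulator's output is correct by (F). ∎

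**Proof of Theorem 6.** Let $v_1,\ldots,v_m$ be the vertices that are prefixes of a given vertex, in order of length. We use three kinds of names.

*Singleton names.* We always name $\{v_1\},\ldots,\{v_m\}$.

*Join names.* The $i$-th join name searches for the smallest cluster $J$ containing $v_i$ and some $v_j$ with $j<i$. If $\{v_1,\ldots,v_{i-1}\}$ is $b$-covered, then adding this name and $\{v_i\}$ gives a $b$-cover of $\{v_1,\ldots,v_i\}$.

To check this, let $C$ contain $v_i$. If it contains no earlier $v_j$, use $\{v_i\}$. Otherwise $J$ exists and $J\subseteq C$. Some member of the old cover meets $J$, and we replace that member by the larger of it and $J$.

*Batch names.* For a nonempty finite set $P$, the singletons and $\lfloor(|P|-1)/\theta\rfloor$ further names suffice to $\theta$-cover $P$. Begin by selecting the singletons of $P$. As each cluster $C$ forms, select it if $P\cap C$ cannot be covered by $\theta$ selected clusters inside $C$. Each such selection lowers the number of maximal selected clusters by at least $\theta$. Let the $j$-th batch name search for the $j$-th selection.

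For (a), use the join names with $i>b$. This gives at most $k+(k-b)$ names.

For (b), once $m\ge4$, use one batch name to 2-cover $\{v_1,\ldots,v_4\}$. The first five vertices are then 3-covered. Use the join names with $i\ge6$. The total is at most $k+1+(k-5)$.

For (c), use batch names for every dyadic interval of indices of length at least 2 contained in $\{1,\ldots,m\}$, as in the logarithmic method of Bentley and Saxe (1980). Each of the at most $\lfloor\log k\rfloor$ lengths contributes at most $k/\theta$ names. The set $\{1,\ldots,m\}$ is a union of at most $1+\lfloor\log k\rfloor$ dyadic intervals, each of which is $\theta$-covered.

In each case Lemma 8 applies. ∎

### 3.3 Separation Results

We first show that Theorem 5 is optimal for $a\ge1$, even though reusing a conjecture is free.

**Theorem 9** *Let $a\in N^+$ and $k\ge2$. Then $\mathbf{Dfex}^a_{2,k}\not\subseteq\mathbf{Dfex}^a_{1,(a+2)(k-1)}$.*

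**Proof.** An occurrence of an odd value $2e+1$ *announces* the program $e$. Let $\mathcal C_{a,k}$ consist of the recursive $f$ with between 1 and $k$ announcements such that one of the last two announced programs (the only one, if there is just one) has at most $a$ anomalies.

A learner for this class outputs each program when it is announced. At any other time $t$ it scores the last two announced programs. The score of $e$ is the largest $m\le t$ such that all but at most $a$ arguments $x<m$ satisfy $\Phi_e(x)\le t$ and $\varphi_e(x)=f(x)$. The learner outputs a program of highest score. A score tends to infinity if $\varphi_e=^af$ and is bounded otherwise. Thus $\mathcal C_{a,k}\in\mathbf{Dfex}^a_{2,k}$.

Suppose $\mathbf M$ $\mathbf{Ex}^a$-identifies $\mathcal C_{a,k}$ with at most $n=(a+2)(k-1)$ programs on every input. We use the operator recursion theorem. The construction maintains a segment $\sigma$, a program $p$ and a finite set $S$. The following hold at the start of each stage.

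1. The last announcement in $\sigma$ is of $p$, and the part of $\varphi_p$ defined so far is exactly $\sigma$.
2. Each member of $S$ is output by $\mathbf M$ on a prefix of $\sigma$ and has a convergent error on $\sigma$.
3. If $\sigma$ has $i$ announcements, then $|S|\ge(a+2)(i-1)$.

Since $|S|\le n$, these imply $i\le k$. Initially $\sigma=\varphi_p=(2p+1)$ and $S=\emptyset$.

The following subroutine is called when the part of $\varphi_e$ defined so far is $\sigma$.

> **Search$(e,X)$.** Leave $\varphi_e$ undefined at the next $a$ arguments, and define it to be 0 on later arguments, one at a time. Meanwhile search for $\tau=\sigma\diamond\gamma\diamond0^t$, where $\gamma$ consists of $a$ even numbers, such that $\mathbf M(\tau)\notin X\cup\{?\}$. If one is found, fill the gap in $\varphi_e$ with $\gamma$ and extend $\varphi_e$ by zeros, if necessary, to contain $\tau$. Let $\sigma$ be the resulting segment and return $\mathbf M(\tau)$.

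Suppose $\sigma$ has at most $k$ announcements, the last being of $e$, and every member of the finite set $X$ has an anomaly on $\sigma$. Then Search halts. Otherwise choose $\gamma$ to disagree with every member of $X$ at all $a$ places. The function $\sigma\diamond\gamma\diamond0^\infty$ is in $\mathcal C_{a,k}$, and the final program of $\mathbf M$ on it belongs to $X$. That program has at least $a+1$ anomalies, a contradiction.

Each stage runs as follows.

> **Step 1.** Let $h_0=\mathrm{Search}(p,S)$, and then let $y=|\sigma|$. Take an unused program $q$, append $2q+1$ to $\sigma$, and define $\varphi_q$ to be $\sigma$ so far. Leave $\varphi_p(y)$ undefined. Set $j=0$.
>
> **Step 2.** Let $T=\{h_0\}$ if $j=0$, and $T=\emptyset$ otherwise. Run $\mathrm{Search}(q,S\cup T)$.
>
> If $j=0$, run $\varphi_{h_0}(y)$ in parallel. Should it converge first, stop the search, set both $\sigma(y)$ and $\varphi_p(y)$ to an even number different from $\varphi_{h_0}(y)$, add $h_0$ to $S$, and start a new stage.
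>
> Otherwise let $h$ be the program returned, and copy the new values of $\sigma$ into $\varphi_p$.
>
> **Step 3.** For $t=1,2,\ldots$, define $\varphi_p(|\sigma|+t-1)=0$ and put $\tau=\sigma\diamond0^t$, until one of the following applies. Take the first that does.
>
> (a) $j=0$ and $\mathbf M(\tau')\ne h_0$, where $\tau'$ is $\tau$ with the value at $y$ replaced by 0. Set $\sigma=\tau'$ and $\varphi_p(y)=0$, and start a new stage.
>
> (b) $\mathbf M(\tau)\ne h$. Set $\sigma=\tau$, extend $\varphi_q$ to $\sigma$, and go to Step 2.
>
> (c) Some $x$ with $|\sigma|\le x<|\tau|$ has $\Phi_e(x)\le t$ for all $e\in T\cup\{h\}$. Let $\sigma$ be $\tau$ with the value at $x$ replaced by an even number different from all these $\varphi_e(x)$. Extend $\varphi_q$ to $\sigma$, and add $T\cup\{h\}$ to $S$. If $j=0$, define $\varphi_p(y)=2q+1$. Increment $j$. If $j\le a$, go to Step 2; otherwise set $p=q$ and start a new stage.

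A stage retains its announcement only if it executes (c) $a+1$ times. The first execution adds two new programs to $S$ and each other execution adds one. A stage that withdraws its announcement does so while $j=0$, and does not alter $\sigma$ below $y$. Hence the three invariants are preserved.

The search in Step 1 halts. After it, $\mathbf M$ has output at least $|S|+1$ programs, so $i<k$ and there is room for the new announcement. Step 2 also ends: if $j=0$ and $\varphi_{h_0}(y)$ diverges, then $h_0$ has an anomaly on $\sigma$, as Search requires.

Suppose Step 3 never ends. Then $\varphi_p$ has at most $\max(1,j)\le a$ anomalies with respect to $f=\sigma\diamond0^\infty$. Thus $f\in\mathcal C_{a,k}$, and $\mathbf M$ converges on it to $h$. If $j=0$, the function obtained from $f$ by putting 0 at $y$ is also in $\mathcal C_{a,k}$, and $\mathbf M$ converges on it to $h_0$. So every member of $T\cup\{h\}$ has cofinite domain, and (c) eventually applies, a contradiction.

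The construction therefore executes infinitely many steps, while $S$ grows only finitely often. There are two cases.

*Case 1:* Some stage never ends. Then (b) occurs infinitely often. The function $\varphi_q$ is total and in $\mathcal C_{a,k}$, and $\mathbf M$ diverges on it.

*Case 2:* All but finitely many stages end by (a). Then $p$ is eventually fixed. The function $\varphi_p$ is total and in $\mathcal C_{a,k}$, and $\mathbf M$ diverges on it.

Both cases contradict the choice of $\mathbf M$. ∎

For $a=*$, no finite number of errors disqualifies a conjecture, so a different argument is needed. We isolate the diagonalization in Claim 10. The separation then follows from the analysis of a finite game.

A *board* is a nonempty finite set $B$ of *leaves* with a family of nonempty subsets called *nodes*. Every singleton is a node, and any two nodes are nested or disjoint. A *schedule* is a sequence $(n_1,\ldots,n_k)$ of natural numbers.

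In round $i$ of the *$b$-game*, Chooser picks a leaf and then Marker permanently marks at most $n_i$ nodes. Marker wins if the following holds after each of the $k$ rounds: for every node $v$, the picked leaves in $v$ are covered by at most $b$ marked nodes contained in $v$.

**Claim 10** *Let $b,k,n\in N^+$. If $\mathbf{Dfex}^*_{b+1,k}\subseteq\mathbf{Dfex}^*_{b,n}$, then on every board Marker has a winning strategy in the $b$-game for some schedule with sum at most $n$.*

**Proof.** Call a value $y\ge2$ a *flag* for the nonempty set $D_{y-1}$. Let $\mathcal D$ consist of the recursive $f$ such that:

- $f$ has at least one and only finitely many flags, and their sets together contain at most $k$ programs;
- the set $F$ of the last flag has at most $b+1$ members;
- some member of $F$ has infinite domain, and every $e\in F$ with infinite domain satisfies $\varphi_e=^*f$.

To learn $\mathcal D$, output the member of the latest flagged set whose domain contains the largest number enumerated so far. This shows that $\mathcal D\in\mathbf{Dfex}^*_{b+1,k}$. Let $\mathbf M$ $\mathbf{Dfex}^*_{b,n}$-identify $\mathcal D$, and fix a board with leaf set $B$.

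*Locking.* An *address* is a string of length at most $k$ over an alphabet of size $(n+1)^k|B|$. By the operator recursion theorem, take distinct programs $e_\alpha$ for the nonempty addresses. Put $P_\alpha=\{e_\beta\mid\beta\text{ is a nonempty prefix of }\alpha\}$. A segment is *$\alpha$-legal* if all its flags are for subsets of $P_\alpha$.

Consider families $(\sigma_\alpha)$, indexed by the nonempty addresses, in which $\sigma_\alpha$ is $\alpha$-legal and extends $\sigma_\beta$ whenever $\alpha$ extends $\beta$. Let $H_\alpha$ be the set of programs output on prefixes of $\sigma_\alpha$, and let $H_\alpha=\emptyset$ for the empty address. A family is *locked* if, for each nonempty $\alpha$, no $\alpha$-legal extension of $\sigma_\alpha$ yields a program outside $H_\alpha$.

A locked family exists because $\mathbf M$ never outputs more than $n$ programs. Failure to be locked is recursively enumerable. Our construction lists all families and works with the first one not yet refuted, restarting whenever that family is refuted.

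The construction keeps a *frontier*, at and beyond which all its programs are still undefined. At each start, the frontier is moved beyond all arguments used so far and beyond all $|\sigma_\alpha|+1$. Abandoned attempts affect only finitely many arguments. We need therefore analyze only the last attempt, whose family is locked.

*Obtaining a schedule.* Color each address of length $k$ by the sequence of increases of $|H_\beta|$ along its prefixes $\beta$. This is a schedule with sum at most $n$, so there are at most $(n+1)^k$ colors.

Working toward the root, give each shorter address a color shared by $|B|$ of its children. Retain just those children, and label them bijectively by the leaves. The addresses still reachable from the root now correspond to the sequences of at most $k$ leaves. They all have the same color $(n_1,\ldots,n_k)$.

From now on we use only these addresses. We call their programs $e_\alpha$ *our* programs. We say that $e_\alpha$ *lies in* a node $v$ if the last leaf of $\alpha$ belongs to $v$.

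*Tests.* A *test* is a triple $(v,\alpha,F)$, where $F\subseteq P_\alpha$ has between 1 and $b+1$ members, all lying in the node $v$. List the tests as $(v_s,\alpha_s,F_s)$, $1\le s\le L$, with $|v_s|$ nondecreasing. Then

$$s\le s'\ \Longrightarrow\ v_s\subseteq v_{s'}\ \text{ or }\ v_s\cap v_{s'}=\emptyset.\tag{G}$$

A *catch* is a triple $(h,e,x)$ such that $\varphi_h(x)$ has converged, $\varphi_e(x)=0$, and $e$ is the only one of our programs defined at $x$ so far.

We run Test$(1)$, defined recursively below. Test$(L+1)$ returns the empty list at once.

> **Test$(s)$.** Let $g$ consist of $\sigma_{\alpha_s}$, a flag for $F_s$, and zeros up to the frontier. Repeat the following pass.
>
> 1. Call Test$(s+1)$, obtaining a list of catches. Extend $g$ to the new frontier as follows. At a catch $(h,e,x)$ with $e$ not lying in $v_s$, choose $g(x)\in\{0,1\}$ different from $\varphi_h(x)$, and say that $h$ is *hit* in this pass. At any other catch put $g(x)=0$. At each remaining argument use the common value of our programs lying in $v_s$.
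>
> 2. Do the following for each $e\in F_s$ in turn. Let $z$ be the frontier. Extend $g$ and $\varphi_e$ by zeros, advancing the frontier, until there are $t,x\in[z,|g|)$ such that $h=\mathbf M(g[t])$ is a program with $\Phi_h(x)\le|g|$. Record the catch $(h,e,x)$, and say that $h$ *serves* $e$. Define all our other programs to be 0 on $[z,|g|)-\{x\}$.
>
> 3. If at most $b$ distinct programs served in Step 2, and none of them was hit in this pass, return all the catches from Steps 1 and 2 of this pass.
>
> 4. Otherwise, at the argument $x$ of each of these catches, define all our programs that are still undefined there. Give them the value $g(x)$ if they lie in $v_s$, and 0 if they do not.

When Test$(s)$ returns, each argument passed by the frontier during that call is of one of two kinds. Either it belongs to a returned catch, or all our programs have values in $\{0,1\}$ there and, for every $s'\le s$, those lying in $v_{s'}$ agree there.

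This follows by downward induction on $s$. The only nontrivial case is Step 4. After that step, the programs lying in $v_s$ have value $g(x)$ and all others have value 0, so (G) applies. In particular, the common value required in Step 1 exists.

*Every call returns.* Otherwise consider a call that never returns, with $s$ largest. It builds a total recursive function $g$ whose last flag is for $F_s$.

Suppose it stays forever in Step 2, working on $e$. Then $\varphi_e=^*g$, and the other members of $F_s$ have finite domain. So $g\in\mathcal D$. A final program of $\mathbf M$ on $g$ has cofinite domain and would end the wait, a contradiction.

Suppose instead that it makes infinitely many passes. Then every member of $F_s$ agrees with $g$ beyond the frontier at which the call began. Again $g\in\mathcal D$. Since $\mathbf M$ outputs finitely many programs on $g$, either the same $b+1$ programs serve in infinitely many passes, or some program both serves and is hit in infinitely many passes. In the first case $\mathbf M$ has more than $b$ final programs. In the second it has a final program with infinitely many errors. Both are impossible.

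*Marker's strategy.* Consider the last pass of Test$(1)$, the last pass of the call to Test$(2)$ made within it, and so on. This selects one successful pass for each test, and "serves" will now refer to these passes. By locking, every program serving in test $s$ belongs to $H_{\alpha_s}$.

For each serving program $h$, let $v(h)=v_s$, where $s$ is the first test in which it serves. Suppose $h$ serves $e$ in test $s'$. Then $e$ lies in $v(h)$, since otherwise $s<s'$ and $h$ would have been hit in test $s$. Since $e$ also lies in $v_{s'}$, (G) gives $v(h)\subseteq v_{s'}$.

When Chooser's picks form the address $\alpha$, Marker ensures that $v(h)$ is marked for every serving program $h\in H_\alpha$. This takes at most $n_i$ marks in round $i$.

Fix a node $v$. The tests with $|F|=1$ show that each picked leaf in $v$ belongs to a marked node inside $v$. Suppose that $b+1$ different maximal marked nodes inside $v$ contain picked leaves. Choose one such leaf from each, and let $F\subseteq P_\alpha$ consist of corresponding programs. In the test $(v,\alpha,F)$, some $h$ serves two of them. The marked node $v(h)\subseteq v$ then contains both leaves, contradicting maximality. Thus Marker wins. ∎

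The strategy in the next lemma is in the spirit of the cup-filling game of Dietz and Sleator (1987). Here it must work against an arbitrary schedule.

**Lemma 11** *For every $k\in N^+$ there is a board with the following property. Suppose Marker has a winning strategy in the $b$-game for a schedule with sum $2k-1-s$, where $s\ge1$. Then $b\ge2$. Moreover, $s\le1$ if $b=2$, $s\le3$ if $b=3$, and $s<8k^{1-1/(b-2)}$ if $b\ge4$.*

**Proof.** Take positions $0,1,\ldots,k4^k$, with $2k$ leaves at each position. The nodes are the singletons and the sets $A_z$ of all leaves at positions at most $z$. We call position $z$ marked when $A_z$ is marked.

Chooser always picks a leaf whose singleton is unmarked. Marker must mark that singleton, so it can mark at most $n_i-1$ positions in round $i$. Chooser's first pick is at position 0. The later picks are at positive positions and are called *points*.

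Chooser wins if, after some round, an interval $[z,z']$ of unmarked positive positions contains $b$ points, counted with multiplicity. Covering the picks in $A_{z'}$ then takes $b$ singletons and a further node for the first pick.

Put
$$d_i=(i-1)-\sum_{j\le i}(n_j-1).$$
Then $d_1\le0$, $d_k=s$, and $d_i$ rises by at most one per round. For $1\le r\le s$, let $t_r$ be the first round with $d_{t_r}=r$, and put $t_0=0$. For $r\ge1$, no position can be marked in round $t_r$, and $d_{t_r-1}=r-1$.

*The opening.* Chooser maintains some pairs of points. A pair is dissolved as soon as the closed interval it spans contains a marked position.

In round $i\ge2$, put $\delta_i=4^{k-i}$, and call an earlier point $u$ *free* if $[u,u+\delta_i]$ is unmarked. If some free point $u$ is unpaired, Chooser plays at $u+\delta_i$ and pairs the two points. Otherwise Chooser plays $4^k$ positions beyond the rightmost pick.

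By induction, the points present before round $i$ are at least $4\delta_i$ apart. Each mark therefore prevents at most one point from being free, so at least $d_{i-1}$ points are free. No point is placed between the members of an existing pair. Hence the existing pairs span disjoint intervals, and each mark dissolves at most one pair.

Let $\nu_i$ be the number of pairs after round $i\ge2$. Let $j$ be the last round with $2\le j\le i$ in which no pair was formed; round 2 is such a round. All free points were paired at the start of round $j$, so $\nu_{j-1}\ge d_{j-1}/2$. Consequently
$$\nu_i\ge\nu_{j-1}+(d_i-d_{j-1})-1\ge d_i-1-d_{j-1}/2.$$
If $i\le t_r$, then $d_{j-1}\le r-1$. Thus
$$\nu_i\ge d_i-(r+1)/2\qquad(2\le i\le t_r).\tag{H}$$

*Small $b$.* If $b=1$, Chooser wins by playing at an unmarked position in round $t_1$. If $b=2$ and $s\ge2$, there is a free point before round $t_2$, and Chooser wins by playing at its position. If $b=3$ and $s\ge4$, then (H) gives a pair before round $t_4$, and Chooser wins by playing in its interval.

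*The case $b\ge4$.* We use the following observation. Suppose that $d_i$ rises by $\Delta>0$ over the next $R$ rounds, and that Chooser has $2R$ disjoint unmarked intervals, each containing at least $\ell$ points. At most $R-\Delta$ positions are marked in these rounds. So Chooser can add a point to a different, still unmarked interval in every round. At the end, at least $\Delta$ unmarked intervals contain at least $\ell+1$ points.

Let $T=\lceil2k/s\rceil$, and choose $r\in\{0,\ldots,s\}$ minimizing $t_r-Tr$. Comparison with $s$ gives $r\ge s-k/T\ge s/2$. Comparison with $r-m$ gives
$$t_r-t_{r-m}\le Tm\qquad(0\le m\le r).\tag{I}$$

Put $m_j=2(2T+1)^j$, and suppose that $r\ge2m_{b-3}$. We claim that, for $j=b-4,\ldots,0$, Chooser can have $2Tm_j$ disjoint unmarked intervals after round $t_{r-m_j}$, each with at least $b-2-j$ points.

For $j=b-4$, use the opening. By (H), it gives at least $(r-m_{b-4}-1)/2\ge2Tm_{b-4}$ pairs. The passage from $j$ to $j-1$ takes at most $Tm_j$ rounds by (I), during which $d_i$ rises by $m_j-m_{j-1}=2Tm_{j-1}$. The observation proves the claim.

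From the end of round $t_{r-2}$ to the end of round $t_r-1$, the value $d_i$ rises by one. One more use of the observation gives an unmarked interval with $b-1$ points. Chooser wins by playing in it in round $t_r$.

Hence $s/2\le r<4(2T+1)^{b-3}$. Since $s\le k$, we have $2T+1\le7k/s$. Therefore $s^{b-2}<8^{b-2}k^{b-3}$, as required. ∎

**Theorem 12** *Let $b,k,n\in N^+$, and suppose $\mathbf{Dfex}^*_{b+1,k}\subseteq\mathbf{Dfex}^*_{b,n}$. Then $n\ge2k-1$ if $b=1$, $n\ge2k-2$ if $b=2$, and $n\ge2k-4$ if $b=3$. If $b\ge4$, then*
$$n>2k-1-8k^{1-1/(b-2)}.$$

**Proof.** Apply Claim 10 to the board of Lemma 11. ∎

Theorems 5, 6, 9 and 12 give the following corollaries.

**Corollary 13** *For $a,k\in N^+$, $\mathrm{cost}^a_1(k)=(a+2)(k-1)+1$ and $\mathrm{cost}^*_1(k)=2k-1$.*

**Corollary 14** *$\mathrm{cost}^*_2(k)=2k-2$ for $k\ge2$, and $\mathrm{cost}^*_3(k)=2k-4$ for $k\ge5$. As $k\to\infty$, $\mathrm{cost}^*_b(k)/k$ tends to 2 if $b=o(\log k)$, and to 1 if $b/\log^2k\to\infty$.*

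**Proof.** Only the lower bound in the last assertion remains. The functions that change value at most $k-1$ times can be learned with $k$ programs. Any $\mathbf{Fex}^*_*$-learner for them can be forced to output, in succession, programs for finite variants of $k$ different constant functions. Thus $\mathrm{cost}^*_b(k)\ge k$. ∎

**Corollary 15** *Let $a,c\in N^+$, $c'\in N$, and let $b\ge2$ or $b=*$. The following are equivalent.*

*(a) $\mathbf{Sfex}^a_{b,c}\subseteq\mathbf{Ex}^a_{c'}$.*

*(b) $\mathbf{Qfex}^a_{b,c}\subseteq\mathbf{Ex}^a_{c'}$.*

*(c) $c'\ge(a+2)(c-1)+1$.*

**Proof.** Assume (c). Each new program after the first costs an $\mathbf{Sfex}^a_{b,c}$-learner a set mind change. If a $(c+1)$-st program appears, the set cannot change again, so that program is final and correct. Run the simulation of Theorem 5 with $k=c$, allowing it at most $(a+2)(c-1)$ mind changes. Switch to the $(c+1)$-st program if one appears. This proves (a), which implies (b).

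Assume (b). Add to $\mathcal C_{a,c}$ all functions with exactly $c+1$ announcements whose last announced program computes the function. Use the learner from Theorem 9, except that it stays on a $(c+1)$-st announced program.

Let the queue hold the last two announced programs. The first $c$ announcements cost at most $c-1$ queue mind changes. One further change suffices either to reduce the queue to a sole final program or to install the $(c+1)$-st program. So the enlarged class is in $\mathbf{Qfex}^a_{2,c}$.

Let $\mathbf M$ $\mathbf{Ex}^a_{c'}$-identify it. By the proof of Theorem 9, or trivially if $c=1$, there is a segment with at most $c$ announcements along which $\mathbf M$ outputs at least $(a+2)(c-1)+1$ programs. Append $a+1$ even values on which all these programs fail. Then append announcements until there are $c$.

By Kleene's recursion theorem, we can append one more announcement, followed by zeros, so that the announced program computes the resulting function. On this function $\mathbf M$ must output a further program. This proves (c). ∎

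## 4 Future Work

For $a=*$ and fixed $b\ge4$, our results determine only the leading term of the cost. For $k\ge b$, the saving $2k-\mathrm{cost}^*_b(k)$ lies between $b$ and $1+8k^{1-1/(b-2)}$. We do not know whether it is bounded in $k$. Nor do we know how the asymptotic factor falls from 2 to 1 between the two ranges of $b$ in (D).

For positive integer $a$, we have treated only simulators with one final program. The values of $\mathrm{cost}^a_b(k)$ for $2\le b<k$ are not determined here.
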